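\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{Theorem}{Theorem}
\newtheorem{Assumption}{Assumption}
\newtheorem{Remark}{Remark}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:}\ }{\hfill$\blacksquare$\par}
\newcommand{\mypara}[1]{\par\smallskip\noindent{\bf #1}\hspace{0.1in}}

\title{On Federated Learning with Energy Harvesting Clients:\\ A One-Step Convergence Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shen, Yang and Xu gave a convergence bound for local stochastic gradient descent (SGD) on non-convex losses when energy harvesting makes the number of clients vary between rounds. We prove their theorem by expanding one quadratic function over one SGD step. The proof needs no bound on the client drift and no bound on the second moment of a multi-step update, which are the two main estimates in the usual analysis. It gives a smaller bound over a wider range of stepsizes, and it avoids an orthogonality claim in the original proof that fails in general.
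\end{abstract}

\section{Introduction}

In federated learning (FL), clients train copies of a common model and a server periodically averages them. A client powered by energy harvesting (EH) can take part only when its battery allows, so the number $n_t$ of participants changes with the round $t$. Shen, Yang and Xu \cite{shen} studied local SGD \cite{stich} in this setting, which they call EHFL. Their main theorem \cite[Theorem 2]{shen} says that a stepsize proportional to $\sqrt{n_t}$ brings the average squared gradient norm at the server models down to $\mathcal{O}(1/\sqrt{n_{\min}T})$ in $T$ rounds.

The difficulty is that each client takes $K$ steps between two averages. The usual analysis treats these steps as one large step and then makes two multi-step estimates. The first bounds the \emph{client drift}, that is, how far the local models wander during a round. In \cite{shen} it is imported from Reddi et al.\ \cite{fedopt}, who obtain it by unrolling a recursion. Lemmas of this kind are standard; see \cite[Lemma 8]{scaffold}, \cite[Lemma C.1]{wangji} and, recently, \cite[Lemma D.10]{morishita}. The second estimate bounds the second moment of the whole $K$-step update. It is delicate, because early noise is correlated with later gradients. The most economical proofs we know are those of Zhou and Cong \cite{zhou} and Haddadpour et al.\ \cite{fedcom}. They avoid the recursion by cancelling the local gradient norms against a negative term, but they still make both estimates.

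In this paper we make neither. We take the quadratic upper bound on the loss at the server model and add a penalty on the clients' squared displacement, with a weight that falls linearly to zero during the round. The resulting function vanishes at the start of the round and dominates twice the change in the loss at the end. Because it is quadratic, its expected change over one step can be written down exactly, and the theorem follows by summation.

Potentials with a decreasing penalty weight were used for variance-reduced methods by Reddi et al.\ \cite{svrg} and, in FL, by Karimireddy et al.\ \cite{mime}. We borrow that device, as well as the cancellation from \cite{zhou,fedcom}. Bounds of the same order for a fixed number of clients appear in \cite{fedcom,yang}. Our contribution is the choice of potential and the short proof that it gives.

\section{The EHFL Framework}

We recall the parts of the model of \cite{shen} that the analysis uses.

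\mypara{Federated learning model.}
There are $M$ clients. The objective $f:\R^d\to\R$ is the average of a loss $l(x;\xi)$ over all their data samples $\xi$, and $f^*$ is its minimum value. The initial model $x_0$ is fixed. In round $t=0,\dots,T-1$, a set $\Nc_t$ of $n_t$ clients is active. Each $i\in\Nc_t$ sets $x^i_{t,0}=x_t$ and computes
\[
x^i_{t,\tau+1}=x^i_{t,\tau}-\eta_t\nabla l(x^i_{t,\tau};\xi^i_{t,\tau}),\qquad \tau=0,\dots,K-1,
\]
with a fresh sample at each step. The next server model is $x_{t+1}=\frac1{n_t}\sum_{i\in\Nc_t}x^i_{t,K}$.

\mypara{Energy harvesting model.}
Energy reaches each battery at random, and a round of participation costs one unit. A scheduler picks $\Nc_t$ among the clients that can pay this cost. We use only that $\Nc_t$ is chosen before the samples of round $t$ are drawn, and that
\[
0<n_{\min}\le n_t\le n_{\max}\le M
\]
for constants $n_{\min}$ and $n_{\max}$. In particular, any fixed sequence of nonempty client sets is allowed.

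\section{Convergence analysis for EHFL}

We begin with $K=1$, where the argument is the classical one for SGD \cite{ghadimi}. We then state the main theorem, whose proof extends the same one-step computation. Both proofs are in the Appendix.

\subsection{Parallel SGD: $K=1$}

\subsubsection{Assumptions}

The following assumptions are used for every $K$. We write $\E_{t,\tau}$ for expectation conditional on the history before the samples $\xi^i_{t,\tau}$ are drawn. This history includes $\Nc_t$.

\begin{Assumption}\label{as:smooth}
For all $x,y\in\R^d$, $\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|$.
\end{Assumption}

\begin{Assumption}\label{as:noise}
At each step $(t,\tau)$, the errors $e^i=\nabla l(x^i_{t,\tau};\xi^i_{t,\tau})-\nabla f(x^i_{t,\tau})$, $i\in\Nc_t$, are independent given the history, with $\E_{t,\tau}\,e^i=0$ and $\E_{t,\tau}\|e^i\|^2\le\sigma^2$.
\end{Assumption}

Assumption~\ref{as:smooth} is weaker than its counterpart in \cite{shen}, which requires every sample loss to be $L$-smooth. Assumption~\ref{as:noise} is their sampling assumption, with the independence that their proofs use made explicit. Together they give all iterates finite second moments, so every expectation below is finite. Integrating $\nabla f$ along a segment gives the standard inequality
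\begin{equation}\label{eq:smooth}
2\big(f(x+v)-f(x)\big)\le 2\ip{\nabla f(x)}{v}+L\|v\|^2 .
\end{equation}

\subsubsection{Main result}

\begin{Theorem}\label{thm:parallel}
Let $K=1$ and $\eta_t=\eta\sqrt{n_t/T}$, where $0<\eta\le\frac1L\sqrt{T/n_{\max}}$. Under Assumptions~\ref{as:smooth} and~\ref{as:noise},
\begin{equation}\label{eq:parallel}
\frac1T\sum_{t=0}^{T-1}\E\|\nabla f(x_t)\|^2\le
\frac{2(f(x_0)-f^*)+L\sigma^2\eta^2}{2\eta\sqrt{n_{\min}T}-L\eta^2n_{\min}} .
\end{equation}
\end{Theorem}

\begin{Remark}\normalfont
This is the bound that the proof of \cite[Theorem 1]{shen} establishes. The statement printed there has $L\sigma^2$ in place of $L\sigma^2\eta^2$. That version follows from \eqref{eq:parallel} when $\eta\le1$, but it is false in general. Take one client, $l(x;\xi)=x^2/2+\xi x$ with $\xi$ uniform on $\{-1,1\}$, $x_0=0$ and $\eta=\sqrt T$. The left side is then $1-1/T$, while the printed bound is $1/T$.
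\end{Remark}

\subsection{Local SGD: $K>1$}

\begin{Theorem}\label{thm:local}
Let $\eta_t=\eta\sqrt{n_t/T}$, where $0<\eta\le\frac1{9KL}\sqrt{T/n_{\max}}$. Under Assumptions~\ref{as:smooth} and~\ref{as:noise},
\begin{equation}\label{eq:local}
\frac1T\sum_{t=0}^{T-1}\E\|\nabla f(x_t)\|^2\le
\frac{\frac2K(f(x_0)-f^*)+L\sigma^2\eta^2}{\eta\sqrt{n_{\min}T}}
+\frac{\frac92(K-1)L^2\sigma^2\eta^3n_{\max}^{3/2}}{\eta\sqrt{n_{\min}}\;T}.
\end{equation}
\end{Theorem}

\begin{Remark}\normalfont
Theorem~\ref{thm:local} contains \cite[Theorem 2]{shen}, including its constants. That theorem assumes $0<\eta\le 1/(2KL\sqrt{30\,n_{\max}})$ and bounds the same average by
\begin{equation}\label{eq:original}
\frac{\frac2K(f(x_0)-f^*)+L\sigma^2\eta^2}{\eta\sqrt{n_{\min}T}-\sqrt{30}KL\eta^2n_{\min}}
+\frac{5KL^2\sigma^2\eta^3n_{\max}^{3/2}}{\eta\sqrt{n_{\min}T}-\sqrt{30}KL\eta^2n_{\min}\sqrt T}.
\end{equation}
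Such an $\eta$ lies in our range, since $2\sqrt{30}>9$ and $T\ge1$. It also satisfies $\sqrt{30}KL\eta\sqrt{n_{\min}}\le\frac12$, so both denominators in \eqref{eq:original} are positive and smaller than $\eta\sqrt{n_{\min}T}$. Hence each term of \eqref{eq:local} is at most the corresponding term of \eqref{eq:original}. For fixed $\eta$, the first term of \eqref{eq:local} is $\mathcal{O}(1/\sqrt{n_{\min}T})$ and the second is $\mathcal{O}(1/T)$.
\end{Remark}

\begin{Remark}\normalfont
Let $u^i=x^i_{t,\tau}-x_t$, and let $\bar u$ be the mean of these displacements. The proof follows the quantity
\[
2\ip{\nabla f(x_t)}{\bar u}+L\|\bar u\|^2+9\eta_tL^2(K-\tau)\cdot\frac1{n_t}\sum_{i\in\Nc_t}\|u^i\|^2 .
\]
Each step produces an error proportional to the mean squared displacement. The drop in the weight cancels this error however large it is, so the drift never has to be estimated.

The potentials in \cite{svrg,mime} contain the loss at the moving iterate, control the gradient at that iterate, and use geometric weights. Here the loss is replaced by its quadratic upper bound, frozen at $x_t$ and evaluated at the client mean. Freezing it makes each of the $K$ steps gain $\eta_t\|\nabla f(x_t)\|^2$, which is the quantity in the theorem. Evaluating it at the mean gives the reduced variance $\sigma^2/n_t$.
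\end{Remark}

\begin{Remark}\normalfont
The multi-step estimate that we avoid is not a formality. The analysis in \cite{zhou} ends with noise terms larger by a factor of order $K$, so it does not give \eqref{eq:original}. Step (b4) of \cite{shen} treats the accumulated noise as orthogonal to the accumulated true gradients. It concludes that
\[
\E\Big\|\frac1{n_t}\sum_{i,\tau}\nabla l(x^i_{t,\tau};\xi^i_{t,\tau})\Big\|^2
\le\frac{K\sigma^2}{n_t}+\E\Big\|\frac1{n_t}\sum_{i,\tau}\nabla f(x^i_{t,\tau})\Big\|^2 ,
\]
which can fail for arbitrarily small stepsizes. Take one client, $K=2$, $x_0=0$ and $l(x;\xi)=\cos x+\xi x$ with $\xi$ uniform on $\{-1,1\}$. The two stochastic gradients of round $0$ sum to $(1+\sin\eta_0)\xi_{0,0}+\xi_{0,1}$, so the left side exceeds the right side by $2\sin\eta_0$. Our proof meets the noise of only one step at a time, so this correlation does not arise.
\end{Remark}

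\subsection{EH scheduler design}

The scheduling principle of \cite{shen} can be read from \eqref{eq:local}. Fix $\eta$ and suppose that the total participation is $\sum_tn_t=\Lambda T$ for an integer $\Lambda$. Then $n_{\min}\le\Lambda\le n_{\max}$. The constant schedule $n_t=\Lambda$, when the batteries permit it, therefore minimizes both terms of the bound.

\section{Conclusions}

The convergence theorem for local SGD with energy harvesting clients follows from a one-step inequality for a quadratic potential. The proof uses smoothness, the variance of an average of independent errors, and the inequality of arithmetic and geometric means. It covers the full statement of \cite[Theorem 2]{shen} and enlarges the admissible range of $\eta$ by a factor greater than $\sqrt T$.

\appendix

\section{Proof of Theorem~\ref{thm:parallel}}

\begin{Proof}
Here $x_{t+1}=x_t-\eta_t(\nabla f(x_t)+\bar e)$, where the averaged error $\bar e$ has conditional mean zero and conditional second moment at most $\sigma^2/n_t$. By \eqref{eq:smooth} and $\eta_t^2/n_t=\eta^2/T$,
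\[
2\big(\E_{t,0}f(x_{t+1})-f(x_t)\big)\le-(2\eta_t-L\eta_t^2)\|\nabla f(x_t)\|^2+L\sigma^2\eta^2/T .
\]
The function $2\gamma-L\gamma^2$ is positive and increasing on $(0,1/L]$, so we may replace $\eta_t$ on the right by $\eta\sqrt{n_{\min}/T}$. Taking expectations, summing over $t$ and using $f(x_T)\ge f^*$ gives \eqref{eq:parallel}.
\end{Proof}

\section{Proof of Theorem~\ref{thm:local}}

\begin{Proof}
Fix a round $t$ and write $n=n_t$, $\gamma=\eta_t$ and $g=\nabla f(x_t)$. The condition on $\eta$ gives $9KL\gamma\le1$.

For families $u=(u^i)_{i\in\Nc_t}$ of vectors in $\R^d$, we use the inner product $\ip uv=\frac1n\sum_i\ip{u^i}{v^i}$ and its norm. A single vector is identified with the constant family, which has the same norm. The mean $\bar u=\frac1n\sum_iu^i$ satisfies $\|\bar u\|\le\|u\|$. Define
\[
V(u,c)=2\ip gu+L\|\bar u\|^2+c\|u\|^2,\qquad u_\tau=(x^i_{t,\tau}-x_t)_{i\in\Nc_t}.
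\]
Since $u_0=0$ and $x_{t+1}=x_t+\bar u_K$, we have, using \eqref{eq:smooth},
\begin{equation}\label{eq:ends}
V(u_0,c)=0,\qquad V(u_K,0)\ge2\big(f(x_{t+1})-f(x_t)\big).
\end{equation}

\mypara{One step.}
Let $u=u_\tau$ and $p^i=\nabla f(x_t+u^i)$, so that $u_{\tau+1}=u-\gamma(p+e)$. Assumption~\ref{as:noise} gives $\E_{t,\tau}\,e=0$, $\E_{t,\tau}\|e\|^2\le\sigma^2$ and $\E_{t,\tau}\|\bar e\|^2\le\sigma^2/n$. For $0\le c\le L$, expanding the squares yields
\begin{align*}
\E_{t,\tau}V(u_{\tau+1},c)-V(u,c)
&=-2\gamma\ip{g+L\bar u+cu}{p}+\gamma^2\big(L\|\bar p\|^2+c\|p\|^2\big)
 +\gamma^2\,\E_{t,\tau}\big(L\|\bar e\|^2+c\|e\|^2\big)\\
&\le\gamma\Big[-2\ip gp+4L\|u\|\,\|p\|+2\gamma L\|p\|^2\Big]+\gamma^2\sigma^2\Big(\frac Ln+c\Big).
\end{align*}
We bound the three terms in the bracket using, in turn, $\|p-g\|^2\le L^2\|u\|^2$ (Assumption~\ref{as:smooth}), the inequality of arithmetic and geometric means, and $\gamma L\le\frac14$:
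\[
-2\ip gp\le L^2\|u\|^2-\|g\|^2-\|p\|^2,\qquad
4L\|u\|\,\|p\|\le8L^2\|u\|^2+\tfrac12\|p\|^2,\qquad
2\gamma L\|p\|^2\le\tfrac12\|p\|^2 .
\]
The right sides add up to $9L^2\|u\|^2-\|g\|^2$. Therefore
\begin{equation}\label{eq:step}
\E_{t,\tau}V(u_{\tau+1},c)\le V(u_\tau,\,c+9\gamma L^2)-\gamma\|g\|^2+\gamma^2\sigma^2\Big(\frac Ln+c\Big).
\end{equation}

\mypara{Summation.}
Apply \eqref{eq:step} for $\tau=0,\dots,K-1$ with $c=9\gamma L^2(K-1-\tau)$, which lies in $[0,L]$. After taking $\E_{t,0}$ the $V$ terms telescope, and \eqref{eq:ends} gives
\[
K\eta_t\|\nabla f(x_t)\|^2\le2\big(f(x_t)-\E_{t,0}f(x_{t+1})\big)+KL\sigma^2\frac{\eta_t^2}{n_t}+\frac92K(K-1)L^2\sigma^2\eta_t^3 .
\]
Now use $\eta_t\ge\eta\sqrt{n_{\min}/T}$ on the left, and $\eta_t^2/n_t=\eta^2/T$ and $\eta_t^3\le\eta^3(n_{\max}/T)^{3/2}$ on the right. Taking expectations, summing over $t$ and using $f(x_T)\ge f^*$, we obtain
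\[
K\eta\sqrt{\frac{n_{\min}}T}\,\sum_{t=0}^{T-1}\E\|\nabla f(x_t)\|^2
\le2\big(f(x_0)-f^*\big)+KL\sigma^2\eta^2+\frac{9K(K-1)L^2\sigma^2\eta^3n_{\max}^{3/2}}{2\sqrt T}.
\]
Dividing by $K\eta\sqrt{n_{\min}T}$ gives \eqref{eq:local}.
\end{Proof}

\end{document}
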